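# Truncated functional generalized linear regression: optimal rates for bounded designs and a uniform oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a truncated functional generalized linear model, the coefficient function vanishes beyond an unknown time. We consider canonical exponential families, predictors with a known bound in $L^2$, and parameters in a known Sobolev ball of order $m>1/2$. For $\log n\le x\le n$, we construct an estimator that overshoots the truncation point with probability at most $e^{-x}$. With no condition on the covariance spectrum, its squared prediction error is bounded by a constant times the minimax rate for a known truncation point plus $x/n$. The signal discarded by truncation is bounded by a testing rate, which can be much smaller. Both bounds are optimal for every design, provided $x/n$ does not exceed the second eigenvalue of the smoothed design operator. When the testing rate is of smaller order than the estimation rate, a refined estimator asymptotically attains the exact minimax risk of an oracle who knows the truncation point. No minimum signal condition is needed.

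*Keywords:* Functional data analysis; Functional generalized linear models; Minimax risk; Oracle property; Truncation

## 1. Introduction

Functional generalized linear models relate a scalar response $Y$ to a curve $X\in L^2[0,T]$. With the canonical link, and a known dispersion absorbed into $Y$ and $b$, the conditional density of the response is

$$
c_0(y)\exp\{y\theta_0(X)-b(\theta_0(X))\},\qquad \theta_0(X)=\alpha_0+\int_0^T\beta_0(t)X(t)\,dt. \tag{1}
$$

The model is *truncated* if $\beta_0$ vanishes after an unknown time $\delta_0$. One then wants an accurate predictor that does not use the irrelevant part of the curve.

Prediction without truncation is well understood. Cardot and Sarda (2005) analyzed penalized splines. Optimal rates were obtained by Crambes et al. (2009) and Cai and Yuan (2012) for linear models, and by Du and Wang (2014) for generalized ones. Hilgert et al. (2013) and Shang and Cheng (2015) studied tests for the coefficient.

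Truncated linear models were treated by Hall and Hooker (2016) and Guan et al. (2020). Lundborg et al. (2022) formed a one-sided confidence interval for $\delta_0$ by inverting conditional independence tests. The closest work is Liu, Divani and Petersen (2022), who fitted (1) with a nested group lasso. Their main theorem bounds the prediction error in terms of the smallest eigenvalue of a spline design matrix. Under a further condition, they show that the estimated truncation point is consistent.

It is not clear that reliable truncation is compatible with optimal prediction. In parametric models, consistent selection makes the maximal risk suboptimal (Yang, 2005; Leeb and Pötscher, 2008). For selection among many functional predictors, Wu et al. (2026) obtain the oracle rate under sub-Gaussian design and polynomial eigenvalue decay, provided the active set is recovered uniformly. Such recovery is impossible for a truncation point, because $\beta_0$ can be arbitrarily small just before $\delta_0$.

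In this paper, we determine the cost of reliable truncation for bounded predictors and a known Sobolev ball. We require that $\delta_0$ be overestimated with probability at most $e^{-x}$, where $\log n\le x\le n$. Theorem 1 bounds the prediction error and the discarded signal in finite samples, with no eigenvalue, kurtosis or signal strength condition. For Hölder smoothness above $1/2$, it improves the bound of Liu et al. (2022) by a power of $n$ for every bounded design. Theorem 2 gives matching lower bounds, unless $x/n$ exceeds the second design eigenvalue. Theorem 3 shows that the exact oracle minimax risk is attained whenever the testing rate is negligible relative to the estimation rate.

Several ideas are borrowed. Comparing each candidate with all larger ones is Lepski's (1991) device, and Hoffmann and Lepski (2002) used tests to improve the accuracy of estimation. The testing rate has the form found by Ingster and Suslina (2003) and Baraud (2002). For Gaussian observations, related composite null hypotheses were studied by Comminges and Dalalyan (2013), Blanchard et al. (2018) and Gutzeit (2019). Exact constants over ellipsoids go back to Pinsker (1980). The main new step is a test of the entire truncated class at the detection rate, for any bounded design and any family in (1). It rests on a fourth-moment bound for an undersmoothed likelihood fit.

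Section 2 formulates the problem and Section 3 constructs the estimators. The results are stated in Section 4 and discussed in Section 5. Appendix A contains the proofs.

## 2. Methodology

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $\|X\|\le M$. Here $\|\cdot\|$ is the $L^2$ or Euclidean norm. For $\theta=(\alpha,\beta)$, write $\theta(X)=\alpha+\int\beta X$ and $\|\theta\|_X^2=\mathrm E\,\theta(X)^2$.

Fix $m>1/2$ and $R>0$. Let $H$ be the Hilbert space of pairs with

$$
\beta(u)=\frac1{\Gamma(m)}\int_u^T(v-u)^{m-1}g(v)\,dv,\qquad \|\theta\|_H^2=\frac{\alpha^2+\|g\|^2}{R^2}<\infty .
$$

For integer $m$, $\|g\|=\|\beta^{(m)}\|$ is the usual roughness measure. Let $H_t$ be the subspace on which $\beta$, or equivalently $g$, vanishes on $(t,T]$. Its unit ball is denoted by $\Theta_t$.

Put $Z(v)=\Gamma(m)^{-1}\int_0^v(v-u)^{m-1}X(u)\,du$, so that $\theta(X)=\alpha+\int gZ$. Since $m>1/2$, $Z$ is uniformly bounded. Hence there is a known $L\ge1$ with $|\theta(X)|\le L\|\theta\|_H$ whenever $\|X\|\le M$.

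**Definition.** A pair $(\theta^*,\delta^*)$ is a *truncated estimator of level $e^{-x}$* if $\beta^*$ vanishes on $(\delta^*,T]$ and

$$
P_{\theta_0}(\delta^*>\delta)\le e^{-x}\quad\text{for all }\delta\in[0,T]\text{ and }\theta_0\in\Theta_\delta .
$$

This requirement prevents late truncation. The harm done by early truncation is measured by $\Delta(\delta^*)$, where

$$
\Delta(t)=\inf_{\theta\in\Theta_t}\|\theta-\theta_0\|_X .
$$

We use the knots $jT/n$, $j=0,\dots,n$. For $I\subset\{1,\dots,n\}$, we identify $\theta$ with the vector $(\theta(X_i))_{i\in I}$ and denote its Euclidean norm by $|\theta|_I$. The subscript is dropped for the full sample $I_0$. For a knot $s$, define

$$
K_s=R^2\Big(1+\int_0^sZ_iZ_j\Big)_{i,j\le n},
$$

and let $D_s(\tau)$ count the eigenvalues of $K_s$ that exceed $\tau$. The testing and estimation thresholds are

$$
\tau_s=\min\{\tau\ge x:xD_s(\tau)\le\tau^2\},\qquad \lambda_s=\min\{\lambda\ge x:D_s(\lambda)\le\lambda\}.
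$$

Given $I$, $s$ and $\tau\in\{\tau_s,\lambda_s\}$, restrict $K_s$ to $I$. Let the columns of $U=U(I,s,\tau)$ be its orthonormal eigenvectors with eigenvalues above $\tau$. Let $\tilde b$ agree with $b$ on $[-L,L]$ and have constant second derivative $b''(\pm L)$ on the two sides of this interval. The *fit at $(I,s,\tau)$* is

$$
\hat a=\operatorname*{argmin}_a\sum_{i\in I}\{\tilde b((Ua)_i)-Y_i(Ua)_i\}. \tag{2}
$$

The criterion is strongly convex. We write $\iota(a)$ for the element of $H_s$ of least norm whose values on $I$ are $Ua$.

## 3. Computational details

### 3.1. The truncation point

Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2=I_0\setminus I_1$. For a knot $s$, compute the fit at $(I_1,s,\tau_s)$. For $i\in I_2$, let $\bar f_i$ be $\iota(\hat a)(X_i)$ clipped to $[-L,L]$, and set

$$
w_i=\{Y_i-b'(\bar f_i)\}/b''(\bar f_i).
$$

Now take $U=U(I_2,s,\tau_s)$ and $y=U^\top(\bar f+w)$. For a knot $t\le s$, put $G=U^\top K_tU$, with $K_t$ restricted to $I_2$, and $Q_\nu=\nu(G+\nu)^{-1}$. Define

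$$
S(t,s)=\max_{\nu\in\{1,\dots,\lceil nL_1^2\rceil\}}\Big\{y^\top Q_\nu y-\nu-\sum_{i\in I_2}(UQ_\nu U^\top)_{ii}w_i^2\Big\}. \tag{3}
$$

Here $L_1=L+2L\max b''/\min b''$, with the extrema taken over $[-L,L]$. The statistic is a bias-corrected squared distance to $\Theta_t$.

For a constant $C_*$, let $\hat\delta$ be the smallest knot $t$ such that $S(t,s)\le C_*\tau_s$ for all knots $s\ge t$. If there is none, set $\hat\delta=T$.

### 3.2. The coefficient function

For $f\in\mathbb R^n$, let $\operatorname{proj}_t(f)$ minimize $|\theta-f|$ over $\Theta_t$, with ties broken by least $H$-norm. Using the fit at $(I_0,\hat\delta,\lambda_{\hat\delta})$, define

$$
\tilde\theta=\operatorname{proj}_{\hat\delta}(U\hat a).
$$

### 3.3. An efficient refinement

The set $\Theta_T$ is compact in the norm $\|\theta\|_\infty=|\alpha|+M\|\beta\|$. We can therefore choose $h_n\to0$, with $h_n\ge n^{-1/4}$, and $h_n$-nets $\mathcal N_n\subset\Theta_T$ of at most $n$ points. Let $\theta^\circ\in\mathcal N_n$ be nearest to $\tilde\theta$ in this norm. With $t=\hat\delta$, set

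$$
\mathcal E=\Big\{\theta\in H_t:\|\theta\|_H^2+\frac{|\theta-\theta^\circ|^2}{nh_n}\le1+\sqrt{h_n}\Big\}.
$$

If $\mathcal E$ is empty, put $\hat\theta=\tilde\theta$. Otherwise, completing the square gives

$$
\mathcal E=\{\theta_c+\Psi u:u\in\Theta_t\},\qquad \|\Psi\|_{\rm op}^2\le1+\sqrt{h_n}.
$$

Take the fit at $(I_0,t,\tau_t)$ and put

$$
a_c=U^\top\theta_c,\qquad Fu=U^\top(\Psi u),\qquad V^\circ=\big(U^\top\operatorname{diag}\{b''(\theta^\circ(X_i))\}U\big)^{-1}.
$$

Let $\Lambda$ solve the convex problem

$$
\Pi=\min_\Lambda\big\{\|(\mathrm I-\Lambda)F\|_{\rm op}^2+\operatorname{tr}(\Lambda V^\circ\Lambda^\top)\big\}, \tag{4}
$$

and define $\hat\theta=\operatorname{proj}_t\big(U\{a_c+\Lambda(\hat a-a_c)\}\big)$. None of these estimators uses $\delta_0$ or the law of $X$.

## 4. Asymptotic properties

We make the following assumptions.

- **(A1)** The function $b$ is three times continuously differentiable on $\mathbb R$, with $b''>0$.
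- **(A2)** $\|X\|\le M$ almost surely.
- **(A3)** $\log n\le x\le n$, and $C_*$ is a sufficiently large constant depending only on $(b,m,R,M,T)$.

Positive constants $c,C$ depend only on $(b,m,R,M,T,C_*)$ unless stated otherwise.

Let $\mu_0(\delta)\ge\mu_1(\delta)\ge\cdots$ be the eigenvalues of the quadratic form $\|\cdot\|_X^2$ on $H_\delta$. They depend only on the predictor over $[0,\delta]$. Define the estimation and testing rates

$$
r_n^2(\delta)=\sup_{d\ge1}\min\Big\{\mu_d(\delta),\frac dn\Big\},\qquad
\omega_n^2(\delta)=\frac xn+\sup_{d\ge1}\min\Big\{\mu_d(\delta),\frac{\sqrt{dx}}n\Big\}.
$$

Separating $d\le x$ from $d>x$ shows that $\omega_n^2\le r_n^2+2x/n$. The oracle minimax risk is

$$
\mathcal M_n(\delta)=\inf_{\theta^*}\sup_{\theta_0\in\Theta_\delta}\mathrm E\|\theta^*-\theta_0\|_X^2 .
$$

The infimum is over all estimators, including those that use $\delta$ and the law of $X$.

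**Theorem 1.** *Suppose (A1)–(A3) hold. For every $\delta\in[0,T]$ and $\theta_0\in\Theta_\delta$, with probability at least $1-e^{-x}$,*

$$
\hat\delta\le\delta,\qquad \Delta(\hat\delta)\le C\omega_n(\delta),\qquad \|\tilde\theta-\theta_0\|_X^2\le C\Big\{r_n^2(\delta)+\frac xn\Big\}.
$$

Thus $(\tilde\theta,\hat\delta)$ and $(\hat\theta,\hat\delta)$ are truncated estimators of level $e^{-x}$. The losses are bounded and $e^{-x}\le1/n$, so the last two bounds also hold in mean square. Neither can be improved.

**Theorem 2.** *Under (A1)–(A3), $\mathcal M_n(\delta)\ge cr_n^2(\delta)$. If also $x\le n\mu_1(\delta)$, then every truncated estimator of level $e^{-x}$ satisfies*

$$
\sup_{\theta_0\in\Theta_\delta}\mathrm E\,\Delta(\delta^*)^2\ge c\,\omega_n^2(\delta),\qquad
\sup_{\theta_0\in\Theta_\delta}\mathrm E\|\theta^*-\theta_0\|_X^2\ge c\Big\{r_n^2(\delta)+\frac xn\Big\}.
$$

When the discarded signal is negligible, truncation has no first-order cost.

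**Theorem 3.** *Suppose (A1)–(A3) hold, with the law of $X$ fixed and $x=x_n$. For every $\delta$ such that $\omega_n(\delta)=o(r_n(\delta))$,*

$$
\sup_{\theta_0\in\Theta_\delta}\mathrm E\|\hat\theta-\theta_0\|_X^2=\{1+o(1)\}\,\mathcal M_n(\delta).
$$

**Corollary 1.** *Suppose (A1)–(A3) hold.*

1. *For every design and every $\delta$, $r_n^2(\delta)\le Cn^{-(2m+1)/(2m+2)}$.*
2. *Suppose $\mu_d(\delta)\asymp d^{-\ell}$. A truncated estimator of level $e^{-x}$ can attain the oracle rate $n^{-\ell/(\ell+1)}$ if and only if $x=O(n^{1/(\ell+1)})$. In that range, $\omega_n^2(\delta)\asymp(\sqrt x/n)^{2\ell/(2\ell+1)}$. If $x=o(n^{1/(\ell+1)})$, Theorem 3 applies.*
3. *Suppose $X$ has an injective covariance operator and $x=o(n)$. Fix $\theta_0\in\Theta_T$, and let $\delta_0$ be the least $\delta$ with $\theta_0\in\Theta_\delta$. For each $\epsilon>0$ and all large $n$, $P(\delta_0-\epsilon<\hat\delta\le\delta_0)\ge1-e^{-x}$.*

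The estimation exponents in parts 1 and 2 are familiar from untruncated models (Crambes et al., 2009; Cai and Yuan, 2012). Here they are combined with exponential control of overshoot, and $\ell$ is the decay exponent on $[0,\delta]$ rather than on $[0,T]$.

We now compare with Theorem 1 of Liu et al. (2022). With $k$ knots and Hölder smoothness $p$, their squared bound is at least of order

$$
k^{-2p}+(\rho_kkn)^{-1},
$$

where $\rho_k$ is the least eigenvalue of the matrix $(\mathrm E\langle X,\phi_j\rangle\langle X,\phi_l\rangle)_{j,l}$. The B-splines $\phi_j$ sum to one and have integrals $O(1/k)$. The inequality $\langle X,\phi_j\rangle^2\le\int\phi_j\int\phi_jX^2$ therefore shows that the trace is $O(1/k)$, so $\rho_k=O(k^{-2})$. Consequently their squared bound is never of smaller order than $n^{-2p/(2p+1)}$.

A $p$-Hölder function that vanishes near $T$ has a square integrable right-sided fractional derivative of every order $m<p$ (Samko et al., 1993). For $p>1/2$, choose $\max(1/2,p-1/2)<m<p$, take $R$ large enough, and let $x=\log n$. Corollary 1(1) then gives a strictly better power of $n$ for every bounded design. Their centering condition $\mathrm E\{b''(\theta_0(X))X\}=0$ makes our loss equivalent to the sum of their squared intercept and slope losses.

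For example, let $X$ be bounded with the covariance of Brownian motion, and let $m=p=2$ and $\delta>0$. Then $\rho_k=O(k^{-3})$ and $\ell=6$. Their squared bound is at best $n^{-2/3}$. Ours is $n^{-6/7}$, with the exact minimax constant for any $\log n\le x=o(n^{1/7})$. The squared truncation loss is of order $(\sqrt x/n)^{12/13}$.

## 5. Discussion

The cost of reliable truncation is the additive term $x/n$. For a design of finite rank, $r_n^2=O(1/n)$, and Theorem 2 reproduces the parametric conflict between selection and estimation. Under polynomial eigenvalue decay, an overshoot probability that is exponentially small in a power of $n$ costs nothing to first order.

The results concern new estimators and do not sharpen the analysis of the nested group lasso itself. They require known $m$, $R$ and $M$, and we have not calibrated $C_*$ numerically. Optimality of $\hat\delta$ is proved for the loss $\Delta$, and is not claimed for $|\hat\delta-\delta_0|$.

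## Appendix A. Proofs

A bound holds *with high probability* (w.h.p.) if, for every $k\ge1$, its constant can be chosen so that it fails with probability at most $e^{-kx}$. Since $x\ge\log n$, any $O(n^3)$ such bounds hold simultaneously w.h.p. We fix $\delta$ and $\theta_0\in\Theta_\delta$, and omit the argument of $r_n$ and $\omega_n$.

### A.1. The design and the errors

**Lemma 1.** *Let $\varpi$ be a fixed function with $c\le\varpi\le C$, and let $I\in\{I_0,I_1,I_2\}$. W.h.p., for all $\theta\in H$,*

$$
\Big|\Big\{\frac1{|I|}\sum_{i\in I}\varpi(X_i)\theta(X_i)^2\Big\}^{1/2}-\{\mathrm E\,\varpi(X)\theta(X)^2\}^{1/2}\Big|\le C\sqrt{x/n}\,\|\theta\|_H .
$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices $M_i$ with $\|M_i\|_{\rm op}\le B$ and $\sum\mathrm EM_i^2\preceq\mathcal V$. Writing $v=\|\mathcal V\|_{\rm op}$, it gives, for $u\ge\sqrt v+B/3$,

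$$
P\Big(\Big\|\sum M_i\Big\|_{\rm op}\ge u\Big)\le\frac{8\operatorname{tr}\mathcal V}{v}\exp\Big\{-\frac{u^2/2}{v+Bu/3}\Big\}.
$$

It suffices to prove the lemma on finite-dimensional subspaces containing the constants, with constants free of the dimension. A monotone limit and density then give the general case.

Let $\zeta$ represent the functional $\theta\mapsto\varpi(X)^{1/2}\theta(X)$, and let $\mathcal C=\mathrm E\,\zeta\otimes\zeta$. Then $\|\zeta\|_H\le C$, and $\|\mathcal C\|_{\rm op}\ge c$ because of the intercept. For $x/n\le\lambda\le C$, apply the inequality to the centered tensor squares of $(\mathcal C+\lambda)^{-1/2}\zeta_i$. We may take $B=C/\lambda$ and $\mathcal V=Cn\lambda^{-1}\mathcal C(\mathcal C+\lambda)^{-1}$, for which $\operatorname{tr}\mathcal V/v\le Cn$.

Let $\hat A(\theta)$ and $A(\theta)$ be the empirical and population forms in the statement. W.h.p., for all $\theta$,

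$$
|\hat A(\theta)-A(\theta)|\le C\sqrt{x/(n\lambda)}\,\{A(\theta)+\lambda\|\theta\|_H^2\}.
$$

Use this for all dyadic multiples $\lambda\le C$ of $x/n$. For $\|\theta\|_H=1$, choose $\lambda$ within a factor two of $\max\{A(\theta),x/n\}$. The claim follows by taking square roots. ∎

Let $\kappa_0\ge\kappa_1\ge\cdots$ be the eigenvalues of $K_t$, padded with zeros, for a knot $t\le\delta$. Lemma 1 and the minimax principle give $\kappa_d\le2n\mu_d(\delta)+Cx$.

Put $\tau'=\max_{d\ge1}\min(\kappa_d,\sqrt{dx})$ and $D=D_t(\tau'+x)$. If $D\ge2$, then $\kappa_{D-1}>\tau'$, which forces $(D-1)x\le\tau'^2$. In all cases $xD\le(\tau'+x)^2$, so $\tau_t\le\tau'+x$. The same argument gives $\lambda_t\le x+\max_{d\ge1}\min(\kappa_d,d)$. Thus w.h.p.

$$
\tau_t\le Cn\omega_n^2,\qquad\lambda_t\le C(nr_n^2+x)\qquad\text{for all knots }t\le\delta. \tag{5}
$$

Next let $U=U(I,s,\tau)$ have $D$ columns, and put $P=UU^\top$. Eigenvalue interlacing and the singular value decomposition of the evaluation map on $H_s$ give

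$$
\begin{gathered}
x\le\tau,\qquad xD\le\tau^2,\qquad P_{ii}\le L^2/\tau,\qquad \|\iota(a)\|_H\le\|a\|/\sqrt\tau,\\
|(\mathrm I-P)\theta|_I\le\sqrt\tau\,\|\theta\|_H\quad(\theta\in H_s).
\end{gathered}\tag{6}
$$

Moreover, $\iota(U^\top\theta)$ is an orthogonal projection of $\theta\in H_s$.

Given the design, the errors $\varepsilon_i=Y_i-b'(\theta_0(X_i))$ are independent and centered. Their moment generating functions are at most $e^{Cu^2}$ for $|u|\le1$, so they are uniformly sub-exponential. For any vector $e$ of independent, centered, uniformly sub-exponential variables, any fixed $v$ and any fixed symmetric $B$, w.h.p.

$$
|v^\top e|\le C\big(\sqrt x\|v\|+x\max_i|v_i|\big), \tag{7}
$$

$$
|e^\top Be-\mathrm E\,e^\top Be|\le C\big(\sqrt x\|B\|_{\rm HS}+x\|B\|_{\rm op}+x^{3/2}\max_i\|B_{i\cdot}\|+x^2\max_{i,j}|B_{ij}|\big). \tag{8}
$$

The first is Bernstein's inequality. The second is Proposition 1.5 in the preprint of Götze et al. (2019).

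By (6), the right side of (7) is at most $C\sqrt x\|v\|$ when $v$ is in the range of $U$. Suppose $B=UB_0U^\top$ with $\|B_0\|_{\rm op}\le C$, or $B$ is the off-diagonal part of such a matrix. Then the right side of (8) is at most

$$
C(\sqrt{xD}+x+x^{3/2}/\sqrt\tau+x^2/\tau)\le C\tau .
$$

### A.2. The likelihood fit

For the fit at $(I,s,\tau)$, put

$$
W=\operatorname{diag}\{b''(\theta_0(X_i))\}_{i\in I},\qquad V=(U^\top WU)^{-1},\qquad\xi=VU^\top\varepsilon .
$$

Given the design, $\xi$ has covariance $V$. For design-measurable $v$ and symmetric $B_0$ with $\|B_0\|_{\rm op}\le C$, the preceding bounds give w.h.p.

$$
|v^\top\xi|\le C\sqrt x\|v\|,\qquad|\xi^\top B_0\xi-\operatorname{tr}(B_0V)|\le C\tau. \tag{9}
$$

**Lemma 2.** *W.h.p., $\|\xi\|^2\le C(D+\tau)$ and $\max_{i\le n}\iota(\xi)(X_i)^2\le Cx/\tau$. On the same event, for every $\theta'\in\Theta_s$,*

$$
\|\hat a-U^\top\theta'-\xi\|\le C(\sqrt\tau+|\theta'-\theta_0|_I).
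$$

*Proof.* The first two bounds follow from (9), since the functional $a\mapsto\iota(a)(X_i)$ has norm at most $L/\sqrt\tau$. Together with (6), they imply

$$
\sum_{i\in I}(U\xi)_i^4\le C(x/\tau)(D+\tau)\le C\tau. \tag{10}
$$

The gradient of (2) at $U^\top\theta'+\xi$ is $U^\top\{\tilde b'(P\theta'+U\xi)-Y\}$. Replacing $P\theta'$ by $\theta_0$ changes it by at most $C(\sqrt\tau+|\theta'-\theta_0|_I)$ in norm. Since $\tilde b''$ is Lipschitz, we have componentwise

$$
\tilde b'(\theta_0+U\xi)-Y=WU\xi-\varepsilon+O\{(U\xi)^2\}.
$$

The first two terms cancel after multiplication by $U^\top$. The remainder has norm at most $C\sqrt\tau$ by (10). Strong convexity of (2) completes the proof. ∎

### A.3. The test statistic

**Lemma 3.** *Let $G\succeq0$, and let $\sigma$ be the distance from $a$ to $\{G^{1/2}u:\|u\|\le1\}$. With $Q_\nu=\nu(G+\nu)^{-1}$, put $\varphi_\nu=a^\top Q_\nu a-\nu$ and $z_\nu=\|Q_\nu a\|$. Then*

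$$
\varphi_\nu\le\sigma^2-(z_\nu-\sigma)^2\qquad(\nu>0).
$$

*Furthermore, $\varphi_\nu\ge\sigma^2-1$ for some integer $1\le\nu\le\max(1,\lceil\|a\|^2\rceil)$.*

*Proof.* The function $\|a-G^{1/2}u\|^2+\nu\|u\|^2$ has minimum $a^\top Q_\nu a$. Its minimizer $u_\nu$ satisfies $a-G^{1/2}u_\nu=Q_\nu a$. Expand the function about $u_\nu$, and evaluate it at a point $u$ of the unit ball attaining the distance $\sigma$. This gives

$$
\sigma^2+\nu\ge a^\top Q_\nu a+\|G^{1/2}(u-u_\nu)\|^2\ge a^\top Q_\nu a+(z_\nu-\sigma)^2 .
$$

For the second claim, Lagrange duality gives $\sup_{\nu>0}\varphi_\nu=\sigma^2$. Also, $\varphi_\nu<0$ for $\nu>\|a\|^2$, and $\varphi_{\lceil\nu\rceil}\ge\varphi_\nu-1$. This settles the case $\sigma>0$. If $\sigma=0$, take $\nu=1$. ∎

Let $t_0$ be the largest knot not exceeding $\delta$. Obtain $\theta^-\in\Theta_{t_0}$ from $\theta_0$ by setting its function $g$ to zero after $t_0$. Since $Z$ is bounded and $\delta-t_0\le T/n$, the Cauchy–Schwarz inequality gives

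$$
|\theta^--\theta_0|^2\le C. \tag{11}
$$

**Lemma 4.** *Put $\sigma_t=\min_{\theta\in\Theta_t}|\theta-\theta_0|_{I_2}$. W.h.p., for all knots $s\ge t_0$ and $t\le s$,*

$$
c\sigma_t^2-C\tau_s\le S(t,s)\le C(\sigma_t^2+\tau_s).
$$

*The constants do not depend on $C_*$.*

*Proof.* Write $\tau=\tau_s$.

*Step 1: the preliminary fit.* For the fit on $I_1$, write $\iota(\hat a)=\theta^-+\iota(\xi)+q$, where

$$
q=\iota(\hat a-U^\top\theta^--\xi)-\{\theta^--\iota(U^\top\theta^-)\}.
$$

Lemma 2, (6) and (11) give $\|q\|_H\le C$ and $|q|_{I_1}\le C\sqrt\tau$. By Lemma 1,

$$
|\theta|_{I_2}\le C(|\theta|_{I_1}+\sqrt x\|\theta\|_H)\qquad(\theta\in H).
$$

Hence $|q|_{I_2}\le C\sqrt\tau$ and $|\iota(\xi)|_{I_2}\le C\|\xi\|$.

Let $u_i=\theta_0(X_i)-\bar f_i$. Because of the clipping,

$$
|u_i|\le|\iota(\xi)(X_i)|+\min\{2L,\,|(q+\theta^--\theta_0)(X_i)|\}.
$$

The fourth powers of the first term are summed as in (10). The fourth power of the second term is at most $4L^2$ times its square. Therefore

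$$
\sum_{i\in I_2}u_i^4\le C\tau. \tag{12}
$$

*Step 2: expansion.* Condition on the design and the responses in $I_1$. From now on, $U$, $P$ and $D$ refer to $I_2$. We have $w_i=v_i+e_i$, where

$$
e_i=\frac{\varepsilon_i}{b''(\bar f_i)},\qquad
v_i=\frac{b'(\theta_0(X_i))-b'(\bar f_i)}{b''(\bar f_i)}=u_i+O(u_i^2).
$$

In particular, $|v_i|\le C|u_i|\le C$. Put $a=U^\top(\bar f+v)$. Then $\|a\|^2\le nL_1^2$, and (12) gives $\|a-U^\top\theta_0\|\le C\sqrt\tau$.

With $B=UQ_\nu U^\top$, the expression in braces in (3) equals

$$
\varphi_\nu+2(UQ_\nu a)^\top e+\sum_{i\ne j}B_{ij}e_ie_j-2\sum_iB_{ii}v_ie_i-\sum_iB_{ii}v_i^2 .
$$

By (7), the second term is at most $C\sqrt x\,z_\nu$ in absolute value. By (8), the third is $O(\tau)$. Since $0\le B_{ii}\le P_{ii}$, (7) bounds the fourth by $C(\sqrt{xD}+x)\le C\tau$. For the last term, (6) and (12) give

$$
\sum_iB_{ii}v_i^2\le\Big(\sum_iP_{ii}^2\Big)^{1/2}\Big(\sum_iv_i^4\Big)^{1/2}\le C\sqrt{D/\tau}\,\sqrt\tau\le C\tau .
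$$

The expression thus differs from $\varphi_\nu$ by at most $C(\sqrt x\,z_\nu+\tau)$, simultaneously over $s$, $t$ and $\nu$.

*Step 3: distances.* The set $U^\top\Theta_t$ is the ellipsoid of Lemma 3. The first part of that lemma gives

$$
S(t,s)\le\sup_{z\ge0}(2\sigma z-z^2+C\sqrt x\,z)+C\tau\le2\sigma^2+C\tau .
$$

For the integer $\nu$ in the second part, the first part forces $z_\nu\le\sigma+1$. Hence $S(t,s)\ge\sigma^2/2-C\tau$.

Finally, (6) and (11) give $|(\mathrm I-P)(\theta-\theta_0)|_{I_2}\le C\sqrt\tau$ for all $\theta\in\Theta_t$. Together with the bound on $\|a-U^\top\theta_0\|$, this yields $|\sigma-\sigma_t|\le C\sqrt\tau$. ∎

### A.4. Proof of Theorem 1

Choose the constants so that Lemma 1 with $\varpi=1$, Lemma 2 for all the fits used, Lemma 4 and (5) hold together with probability at least $1-e^{-x}$.

By (11), $\sigma_{t_0}^2\le C$. For sufficiently large $C_*$, Lemma 4 then gives $S(t_0,s)\le C_*\tau_s$ for all $s\ge t_0$. Thus $\hat\delta\le t_0\le\delta$.

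The definition of $\hat\delta$ now implies $S(\hat\delta,t_0)\le C_*\tau_{t_0}$. By Lemma 4 and (5), $\sigma_{\hat\delta}^2\le Cn\omega_n^2$. Lemma 1 converts this into $\Delta(\hat\delta)\le C\omega_n$.

For each knot $t$, put $\theta'_t=\operatorname{proj}_t(\theta_0)$, which does not depend on the responses. Another application of Lemma 1 gives

$$
|\theta'_{\hat\delta}-\theta_0|\le C\sqrt n\,\omega_n. \tag{13}
$$

Projection onto a convex set is a contraction. So (13) and Lemma 1 imply, for all $f\in\mathbb R^n$,

$$
\sqrt n\,\|\operatorname{proj}_{\hat\delta}(f)-\theta_0\|_X\le|f-\theta'_{\hat\delta}|+C\sqrt n\,\omega_n. \tag{14}
$$

For the fit defining $\tilde\theta$, we have $D\le\lambda_{\hat\delta}$. Lemma 2, (6) and (13) therefore give

$$
|U\hat a-\theta'_{\hat\delta}|\le C\big(\lambda_{\hat\delta}^{1/2}+\sqrt n\,\omega_n\big).
$$

The last assertion follows from (5), (14) and $\omega_n^2\le r_n^2+2x/n$. ∎

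### A.5. Proof of Theorem 2

Fix $d\ge1$ with $\mu_d=\mu_d(\delta)>0$. The span of the first $d+1$ eigenfunctions contains a $d$-dimensional subspace $\mathcal L$ on which $\mathrm E\,\theta(X)=0$. Let $\psi_1,\dots,\psi_d$ be a basis of $\mathcal L$ that is orthonormal for $\|\cdot\|_X$. Then

$$
\|\theta\|_H^2\le\|\theta\|_X^2/\mu_d\quad(\theta\in\mathcal L),\qquad\sum_j\psi_j(X)^2\le L^2/\mu_d. \tag{15}
$$

Below, $\gamma\in(0,1)$ is a sufficiently small constant.

First let $\varrho^2=\gamma\min(\mu_d,d/n)$. The hypercube $\varrho d^{-1/2}\sum_j\pm\psi_j$ lies in $\Theta_\delta$. Neighboring vertices have Kullback–Leibler divergence at most $Cn\varrho^2/d\le C\gamma$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal M_n(\delta)\ge c\varrho^2$. Maximizing over $d$ proves the first claim.

Next let $\varrho^2=\gamma\min(\mu_d,\sqrt{dx}/n)$, and draw $\theta$ uniformly from the sphere $\|\theta\|_X=\varrho$ in $\mathcal L$. Let $\mathcal R$ be the likelihood ratio of the resulting mixture against the parameter $0$. Define

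$$
k(u,v)=\exp\{b(u+v)-b(u)-b(v)+b(0)\},\qquad A(\theta,\theta')=n\,\mathrm E_X\{k(\theta(X),\theta'(X))-1\}.
$$

For independent draws $\theta$ and $\theta'$, direct calculation gives $\mathrm E_0\mathcal R^2\le\mathrm E\exp A(\theta,\theta')$. Since $k(u,0)=k(0,v)=1$, on $[-L,L]^2$ we have

$$
|\partial_uk|+|\partial_u^2k|\le C|v| .
$$

Fix $\theta'$. The map $\theta\mapsto A(\theta,\theta')$ is $Cn\varrho$-Lipschitz for $\|\cdot\|_X$. An $L_0$-Lipschitz function on a sphere of radius $\varrho$ in $\mathbb R^d$ has, after centering, sub-Gaussian norm at most $CL_0\varrho/\sqrt d$ (Vershynin, 2018, Theorem 5.1.4). Therefore

$$
\log\mathrm E_\theta\exp(A-\mathrm E_\theta A)\le Cn^2\varrho^4/d\le C\gamma x .
$$

To bound the mean, let $\varsigma(X)=\mathrm E_\theta\,\theta(X)^2$. Then $\mathrm E\varsigma=\varrho^2$, and $\varsigma\le L^2/d$ by (15). The symmetry $\theta\mapsto-\theta$ removes the term of $k$ that is linear in $u$. Hence

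$$
|\mathrm E_\theta A|\le Cn\,\mathrm E\{\varsigma(X)|\theta'(X)|\}\le Cn\varrho^2/\sqrt d\le C\gamma x .
$$

It follows that $\mathrm E_0\mathcal R^2\le e^{x/2}$ for small $\gamma$.

The same bound holds for the single alternative $\varrho\psi_1$, with $d=1$ and $\varrho^2=\gamma x/n$. Indeed, this alternative lies in $\Theta_\delta$ because $x\le n\mu_1$, and $A\le Cn\varrho^2$.

In both cases, the level condition at $0\in\Theta_0$ and the Cauchy–Schwarz inequality show that, under the alternative,

$$
P(\delta^*>0)\le(e^{x/2}e^{-x})^{1/2}\le e^{-1/4}.
$$

When $\delta^*=0$, both $\theta^*$ and all elements of $\Theta_{\delta^*}$ are constants. The true parameter is centered, so its distance from every constant is at least $\varrho$. Both maximal risks are therefore at least $c\omega_n^2$. Combining this with the first claim completes the proof. ∎

### A.6. Proof of Theorem 3

Put $N=nr_n^2$. The hypothesis gives $x=o(N)$, and hence $N/\log n\to\infty$. Since $\mu_d\le L^2/d$, we also have $r_n^2\le L/\sqrt n\le Lh_n^2$.

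We work on the event of Theorem 1. We intersect it with Lemma 1 for the weights $b''(\theta^\circ(X))$, $\theta^\circ\in\mathcal N_n$, and with the instances of (9) used below. The complement has probability at most $2/n$ and contributes $o(r_n^2)$ to the risk. All $o(1)$ terms below are uniform in $\theta_0$, in the knot $t\le\delta$ and in $\theta^\circ$.

We will use the following fact:

$$
\|\theta_j\|_H\le C\ \text{ and }\ \|\theta_j\|_X\to0\quad\Longrightarrow\quad\operatorname{ess\,sup}|\theta_j(X)|\to0. \tag{16}
$$

It holds because every subsequence has a further subsequence converging in $\|\cdot\|_\infty$, and the limit vanishes almost surely.

*Step 1: the filter.* Write the first term of (4) as the maximum of $\operatorname{tr}\{(\mathrm I-\Lambda)F\Omega F^*(\mathrm I-\Lambda)^\top\}$ over $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$. We may restrict $\Omega$ to the finite-dimensional range of $F^*$. The objective is convex and coercive in $\Lambda$ and affine in $\Omega$, so it has a saddle point. At that point, with $\Sigma=F\Omega F^*$,

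$$
\Lambda=\Sigma(\Sigma+V^\circ)^{-1},\qquad\Pi=\Phi(\Sigma):=\operatorname{tr}\{V^\circ-V^\circ(\Sigma+V^\circ)^{-1}V^\circ\}.
$$

The function $\Phi$ is concave, and $\Phi(0)=0$. The eigenvalues of $V^\circ$ lie in $[c,C]$ and $\mathrm I-\Lambda=V^\circ(\Sigma+V^\circ)^{-1}$, so $\|\Lambda\|_{\rm op}\le C$.

*Step 2: the loss in terms of $\Pi$.* Take $t=\hat\delta$ and the selected $\theta^\circ$. Theorem 1 gives $\|\theta^\circ-\theta_0\|_X\le Ch_n$. By (13) and Lemma 1, $|\theta'_t-\theta^\circ|^2\le Cnh_n^2$. Hence $\theta'_t\in\mathcal E$ for large $n$. By (16), $V\preceq\{1+o(1)\}V^\circ$.

Put $z=(\mathrm I-\Lambda)(U^\top\theta'_t-a_c)$, so that $\|z\|\le\|(\mathrm I-\Lambda)F\|_{\rm op}$. By Lemma 2, (5) and (13),

$$
a_c+\Lambda(\hat a-a_c)-U^\top\theta'_t=-z+\Lambda\xi+\eta,\qquad\|\eta\|\le C\sqrt n\,\omega_n .
$$

For each of the $O(n^2)$ pairs $(t,\theta^\circ)$, both $z$ and $\Lambda$ are design-measurable. Applying (9) to all pairs gives

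$$
\|{-z}+\Lambda\xi\|^2\le\{1+o(1)\}\Pi+C\sqrt{x\Pi}+C\tau_t .
$$

Together with (6) and (14), this yields

$$
\sqrt n\,\|\hat\theta-\theta_0\|_X\le\{1+o(1)\}\sqrt\Pi+o(\sqrt N). \tag{17}
$$

*Step 3: a prior.* It remains to compare $\Pi$ with $n\mathcal M_n(\delta)$. Treat the observed design, $t$ and $\theta^\circ$ as fixed. We use them to construct a prior for a new sample of size $n$.

Fix $\gamma\in(0,1/2)$. Delete from $\Omega$ the eigenvalues above $1/(\gamma N)$, multiply the rest by $1-\gamma$, and call the result $\Omega_1$. At most $\gamma N$ eigenvalues are deleted. The deletion changes the matrix inside the trace defining $\Phi$ by a matrix of rank at most $\gamma N$ and norm at most $C$. Put $J=F^*(V^\circ)^{-1}F$, and compress all operators to the range of $\Omega_1$. Concavity and the Woodbury identity give

$$
\Phi_1:=\Phi(F\Omega_1F^*)=\operatorname{tr}\{F^*F(\Omega_1^{-1}+J)^{-1}\}\ge(1-\gamma)\Pi-C\gamma N. \tag{18}
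$$

If $\Omega_1=0$, then $\Phi_1=0$ and (20) below is immediate. Otherwise, draw $u\sim N(0,\Omega_1)$ and set

$$
\vartheta_u=c_n(\theta_c+\Psi u),\qquad c_n=(1+\sqrt{h_n})^{-1/2}.
$$

Bernstein's inequality gives $P(\|u\|_H>1)\le e^{-c\gamma^3N}=o(n^{-2})$. When $\|u\|_H\le1$, the definition of $\mathcal E$ shows that $\vartheta_u\in\Theta_t\subset\Theta_\delta$. In that case, Lemma 1 and (16) also give $\operatorname{ess\,sup}|\vartheta_u(X)-\theta^\circ(X)|=o(1)$.

Generate the new sample with natural parameter $\chi(\vartheta_u(X))$. Here $\chi$ is smooth and bounded, has bounded derivative, and equals the identity on $[-L,L]$. This model coincides with (1) when $\|u\|_H\le1$, and it has bounded Fisher information.

Let $\bar J$ be the information about $u$, averaged over the prior. The preceding facts give

$$
\langle v,\bar Jv\rangle_H\le\{1+o(1)\}\,n\,\mathrm E\{b''(\theta^\circ(X))(\Psi v)(X)^2\}.
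$$

Apply the weighted Lemma 1, and then (6) to the part of $\Psi v$ outside the range of $U$. For large $n$, this gives $\bar J\preceq(1+\gamma)J+C_\gamma\tau_t\mathrm I$. Since $\tau_t=o(N)$ and $\Omega_1^{-1}\succeq\gamma N\,\mathrm I$, we obtain

$$
\Omega_1^{-1}+\bar J\preceq(1+\gamma)(\Omega_1^{-1}+J). \tag{19}
$$

The unweighted Lemma 1 similarly gives

$$
n\|\Psi v\|_X^2\ge(1-\gamma)\|Fv\|^2-C_\gamma x\|v\|_H^2 .
$$

*Step 4: the Bayes risk.* The van Trees inequality (Gill and Levit, 1995) states that any estimator $\hat u$ satisfies

$$
\mathrm E\,(\hat u-u)\otimes(\hat u-u)\succeq(\Omega_1^{-1}+\bar J)^{-1},
$$

where the expectation includes the prior. Given an estimator $\theta^*$, project it in $\|\cdot\|_X$ onto the affine family $\{\vartheta_u\}$ to obtain $\hat u$. Then $\|\theta^*-\vartheta_u\|_X\ge c_n\|\Psi(\hat u-u)\|_X$. Using (19) and $\operatorname{tr}\Omega_1\le1$, we find that

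$$
n\,\mathrm E\|\theta^*-\vartheta_u\|_X^2\ge c_n^2\Big\{\frac{1-\gamma}{1+\gamma}\Phi_1-C_\gamma x\Big\}.
$$

In the definition of $\mathcal M_n(\delta)$ we may restrict to estimators with values in $\Theta_\delta$, by convex projection. For such estimators, the event $\|u\|_H>1$ contributes $o(1/n)$ to the Bayes risk, by the Cauchy–Schwarz inequality. Therefore

$$
n\mathcal M_n(\delta)\ge c_n^2\,\frac{1-\gamma}{1+\gamma}\,\Phi_1-o(N). \tag{20}
$$

Theorem 2 gives $N\le Cn\mathcal M_n(\delta)$. Combining (18) and (20), and letting first $n\to\infty$ and then $\gamma\to0$, shows that $\Pi\le\{1+o(1)\}n\mathcal M_n(\delta)$. Substitution in (17) proves the upper bound. The reverse inequality holds by the definition of $\mathcal M_n(\delta)$. ∎

### A.7. Proof of Corollary 1

The map $X\mapsto Z$ has singular values $O(d^{-m})$ (Dostanić, 1993). The second moment operator of $X$ has trace at most $M^2$, so its $d$th eigenvalue is at most $M^2/d$. The product inequality for singular values gives $\mu_d(\delta)\le Cd^{-2m-1}$, since the intercept shifts the index by at most one. Part 1 follows.

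For part 2, balance the two terms in each minimum defining $r_n$ and $\omega_n$, and apply Theorems 1–3. If $x>n\mu_1(\delta)$, apply Theorem 2 at the weaker level $e^{-n\mu_1(\delta)}$.

For part 3, let $0\le t<\delta_0$. By compactness, the infimum defining $\Delta(t)$ is attained. If it were zero, $\int(\beta-\beta_0)X$ would be almost surely constant for some $\beta$ vanishing after $t$. Injectivity would give $\beta=\beta_0$, a contradiction. Thus $\Delta(t)>0$. Since $\Delta$ is nonincreasing and $\omega_n\to0$, Theorem 1 gives the claim. ∎
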